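# Finding the Heaviest Concepts of a Sperner Family in Randomized Time Polynomial in the Number of Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which concepts of an unknown Sperner family can be found with subconcept queries at a cost that does not depend on its transversal hypergraph. Enumerating all $m$ concepts on $n$ elements is known to need exponentially many queries in the worst case. We show that, for every Sperner family and any given positive weights, all concepts of maximum weight can be found with high probability in time polynomial in $n$, $m$ and the bit length of the weights. We introduce a measure called *imbalance* and prove that, for fixed $\kappa\ge1$, classes of imbalance at most $\kappa$ can be enumerated by a randomized algorithm with $n^{O(1)}m^{\kappa}$ queries. The exponent $\kappa$ is optimal. If all concepts have the same size $n-r$, where $r\ge1$, we give one randomized algorithm with polynomial delay and another that asks $O(mr\log(mn))$ queries.

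## 1 Introduction

Many tasks in data mining ask for the maximal sets with some hereditary property, such as the maximal frequent itemsets of a database. Gunopulos et al. [8] treated these tasks as one problem. In the terms of Nakamura and Kudo [16], the maximal sets are the *concepts* of a *Sperner family concept class*, and they are accessed by *subconcept queries*, which ask whether a set lies inside some concept. We write $n$ for the number of elements and $m$ for the number of concepts.

The algorithms ALL_MSS [8], IBE [18] and EnumSpernerFamily [16] query every minimal set that lies in no concept. These sets form a transversal hypergraph, which can be exponentially larger than the desired output. In general this cost cannot be avoided [2, 8, 12]. Nakamura and Kudo therefore looked for measures under which a class is easy. Their algorithm runs in polynomial time when the intersection closure of the class has bounded VC dimension, a condition that also makes the transversal hypergraph small. They observed, however, that a concept of small *characteristic dimension* may be found long before the algorithm stops. This raises the question of which concepts can be found quickly when the transversal hypergraph is huge.

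In this paper, we show that **the largest concepts can always be found quickly**. More generally, let positive weights $w$ be given on the elements. Our algorithm SeedWalk is a random walk that meets each concept of maximum weight after $O(n^4m)$ queries in expectation. Nothing is assumed about the class, and the linear dependence on $m$ is optimal. Algorithm EnumHeavy adds a stopping rule, so that all these concepts are output with high probability in polynomial time without knowledge of $m$. For example, a largest frequent itemset can be found in randomized time polynomial in the size of the database and the number of maximal frequent itemsets, although listing the latter is NP-hard [5].

To treat the other concepts, we define the *imbalance* of a class as the largest ratio $w(B-C)/w(C-B)$ between two of its concepts. For fixed $\kappa\ge1$, classes of imbalance at most $\kappa$ are enumerated with $n^{O(1)}m^\kappa$ queries, and no smaller exponent of $m$ is possible. For an arbitrary class and fixed $\varepsilon>0$, we find with $n^{O(1)}m^{1+1/\varepsilon}$ queries a subfamily such that every concept lies inside one of its members up to $\varepsilon n$ elements. An exponent of order $1/\varepsilon$ is necessary for this task. All our algorithms are randomized. They output only true concepts, but they may miss a required one with small probability.

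When all concepts have the same size $n-r$, with $r\ge1$, algorithm EnumUniform lists them with polynomial delay, and a variant asks only $O(mr\log(mn))$ queries. After taking complements, this is the problem of learning an $r$-uniform hypergraph from edge-detecting queries. Angluin and Chen [3] solved it with $O(2^{4r}m\cdot\mathrm{poly}(r,\log n))$ queries. To our knowledge, no bound polynomial in $n$ and $m$ was known for all $r$.

## 2 Preliminary

Let $X=\{1,\dots,n\}$ with $n\ge2$. The target $\mathcal C$ is a family of $m\ge1$ subsets of $X$, called *concepts*, none of which contains another. A *subconcept* is a subset of a concept, and the query $\mathrm{SubCon}(T)$ tells whether $T$ is one. Thus $\mathcal C$ is the family of maximal sets of an arbitrary independence system given by an oracle. The minimal sets that are not subconcepts form the transversal hypergraph $\mathrm{Tr}(\overline{\mathcal C})$ of the complements of the concepts. The class is *uniform* if all concepts have the same size.

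The *characteristic dimension* of a concept $C$ is the smallest size of a subset of $C$ that lies in no other concept. It is at most $d_{\mathcal C}$, the VC dimension of the intersection closure of $\mathcal C$ [16].

Each element $x$ has a positive integer weight $w(x)$ known to the algorithm, and $w(T)=\sum_{x\in T}w(x)$. A concept of maximum weight is called *heaviest*. By *unit weights* we mean $w\equiv1$.

**Problem 1** *Using subconcept queries, find all heaviest concepts of $\mathcal C$, and if possible all concepts, in time polynomial in $n$ and $m$.*

A query takes one step, and polynomial time includes polynomial dependence on the bit length of the weights. We allow random choices with rational probabilities. These can be simulated by fair coins with negligible error.

We order the concepts by saying that $B$ *precedes* $C$ if the least element of their symmetric difference is in $B$. For a subconcept $T$, the subroutine FindOneConcept$(T)$ of [8, 16] starts from the *seed* $T$ and scans $X-T$ in increasing order. It adds an element whenever the result is still a subconcept. We denote its output by $\varphi(T)$.

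**Proposition 2** *$\varphi(T)$ is the first concept that contains $T$.*

Proof: Let $C$ be that concept, and suppose that the current set is $T\cup\{y\in C:y<x\}$ when $x$ is scanned. If $x\in C$, then $x$ is added. If $x\notin C$, then $x$ is not added, because a concept containing the current set and $x$ would precede $C$. ■

All sequences below consist of distinct elements, and we identify a sequence with its set of elements when speaking of containment. The *random ordering* of a set $B$ is obtained by drawing its elements without replacement, each time with probability proportional to weight. It begins with a given sequence $\sigma=(x_1,\dots,x_i)$ in $B$ with probability
$$P_B(\sigma)=\prod_{l=1}^{i}\frac{w(x_l)}{w(B-\{x_1,\dots,x_{l-1}\})}.$$
For each $i\le|B|$, these numbers sum to 1 over the sequences of length $i$ in $B$.

A *network* is a finite connected graph with a positive *conductance* $c(e)$ on each edge. Its random walk leaves a vertex along an edge chosen with probability proportional to conductance. The next proposition is the standard combination of the commute time identity with Thomson's principle [13, Chapters 9 and 10], applied after merging $Z$ into one vertex.

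**Proposition 3** *Let $f$ be a unit flow in a network from a vertex $v$ to a vertex set $Z\not\ni v$. The expected number of moves that the walk from $v$ needs to reach $Z$ is at most*
$$2\Big(\sum_e c(e)\Big)\Big(\sum_e \frac{f(e)^2}{c(e)}\Big).$$

## 3 Imbalance of Sperner Family Concept Classes

### 3.1 Domination and Imbalance

For $\kappa\ge1$, we say that a concept $B$ *$\kappa$-dominates* a concept $C$ if
$$w(B-C)>\kappa\,w(C-B).$$
The *imbalance* $\kappa(C)$ of $C$ is the least $\kappa\ge1$ such that no concept $\kappa$-dominates $C$. It is finite because $\mathcal C$ is a Sperner family. The *imbalance of $\mathcal C$* is the largest imbalance of its concepts.

**Proposition 4** *A concept has imbalance 1 if and only if it is heaviest. With unit weights, a concept that has $\Delta$ fewer elements than a largest concept has imbalance at most $\Delta+1$.*

Proof: The first claim follows from $w(B-C)-w(C-B)=w(B)-w(C)$. The second follows from the same identity and from $|C-B|\ge1$ for $B\ne C$. ■

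**Example 5** *Divide $X$ into $t\ge2$ pairs, and let the concepts be the complements of the pairs. With unit weights, this class has imbalance 1 and only $t$ concepts. However, $d_{\mathcal C}$ and all characteristic dimensions equal $t-1$, and $|\mathrm{Tr}(\overline{\mathcal C})|=2^t$.*

### 3.2 Relation to Random Orderings

Let $\mathcal K\subseteq\mathcal C$ be non-empty. We think of $\mathcal K$ as the concepts already known. A *$\lambda$-escape from $\mathcal K$*, where $\lambda\ge1$, is a random sequence $\tau$ with the following two properties.

**Property 1** $\tau$ is always a subconcept, and it lies in no member of $\mathcal K$.

**Property 2** For every $B\in\mathcal K$ and every sequence $\sigma$ in $B$, the probability that $\sigma$ is a prefix of $\tau$ is at most $\lambda P_B(\sigma)$.

Escapes appear only in the analysis, so they may depend on unknown concepts. For example, let $C\notin\mathcal K$ be heaviest. Then $P_C(\sigma)\le P_B(\sigma)$ for all $\sigma$ in $B\cap C$, so the random ordering of $C$ is a 1-escape. The next lemma extends this observation to lighter concepts.

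**Lemma 6** *If some concept $C\notin\mathcal K$ is $\kappa$-dominated by no member of $\mathcal K$, then there is a $\lambda$-escape from $\mathcal K$ with $\lambda=2(2|\mathcal K|)^{\kappa-1}$.*

Proof: Let $B\in\mathcal K$, and let $\sigma=(x_1,\dots,x_i)$ be a sequence in $B\cap C$. Put
$$a=w(C-B),\qquad b=w(B-C),\qquad z_l=w\big((B\cap C)-\{x_1,\dots,x_{l-1}\}\big),$$
and define
$$Y_B(\sigma)=\frac{P_C(\sigma)}{P_{B\cap C}(\sigma)}=\prod_{l=1}^i\Big(1+\frac a{z_l}\Big)^{-1}.$$
Since $b\le\kappa a$, Bernoulli's inequality gives $1+b/z_l\le(1+a/z_l)^\kappa$. Hence $P_B(\sigma)\ge Y_B(\sigma)^\kappa P_{B\cap C}(\sigma)$, that is,
$$P_B(\sigma)\ge Y_B(\sigma)^{\kappa-1}P_C(\sigma).\tag{1}$$

Call a sequence $\sigma$ in $B\cap C$ *$B$-bad* if $Y_B(\sigma)<1/(2|\mathcal K|)$. Consider the $B$-bad sequences that have no $B$-bad proper prefix. None of them is a prefix of another, so their values $P_{B\cap C}(\sigma)$ sum to at most 1. Their values $P_C(\sigma)$ therefore sum to at most $1/(2|\mathcal K|)$. By a union bound, with probability at least $1/2$ the random ordering of $C$ has no $B$-bad prefix for any $B\in\mathcal K$.

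Let $\tau$ be the random ordering of $C$ conditioned on this event. Property 1 holds because $\mathcal C$ is a Sperner family. Suppose that a sequence $\sigma$ in $B\in\mathcal K$ is a prefix of $\tau$ with positive probability. Then $\sigma$ lies in $B\cap C$, it is not $B$-bad, and this probability is at most $2P_C(\sigma)$. By (1), we have $2P_C(\sigma)\le2(2|\mathcal K|)^{\kappa-1}P_B(\sigma)$, which is Property 2. ■

The characteristic dimension also provides an escape.

**Lemma 7** *Assume unit weights. Let $C\notin\mathcal K$ be a concept of characteristic dimension $k$ that has $\Delta$ fewer elements than a largest concept. Then there is a $\binom{k+\Delta}{k}$-escape from $\mathcal K$.*

Proof: Let $S\subseteq C$ be a $k$-element set that lies in no other concept, and let $D$ be a set of $\Delta$ new elements. Order $C\cup D$ uniformly at random, and condition on all of $S$ coming before all of $D$. This event has probability $1/\binom{k+\Delta}{k}$.

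Let $\tau$ be the shortest prefix that contains $S$. Then $S\subseteq\tau\subseteq C$, which gives Property 1. A sequence $\sigma$ of length $i$ in $B\in\mathcal K$ is a prefix of $\tau$ with probability at most
$$\binom{k+\Delta}{k}\prod_{l=0}^{i-1}\frac1{|C|+\Delta-l}\le\binom{k+\Delta}{k}P_B(\sigma),$$
because $|B|\le|C|+\Delta$. ■

### 3.3 Lower Bounds

We use a hidden-set construction of the kind found in [2, 3, 12]. Let $t\ge2$ and $1\le h<a\le\ell$, and divide $X$ into $t$ blocks of size $\ell$. Let $\mathcal C_0$ consist of the sets $X-A$, where $A$ is an $a$-element subset of one block. For a set $H$ with exactly $h$ elements in each block, put
$$\mathcal C_H=\mathcal C_0\cup\{X-H\}.$$
This is a Sperner family, since $h<a$ and $t\ge2$.

**Lemma 8** *Suppose that, for every $H$, a randomized algorithm with target $\mathcal C_H$ has probability at least $2/3$ of outputting, within $Q$ queries, a subfamily of $\mathcal C_H$ that contains $X-H$. Then $Q\ge\frac23\big(\ell/(a-1)\big)^{ht}-1$.*

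Proof: Choose $H$ uniformly at random, and put $p=((a-1)/\ell)^{ht}$. Fix the random choices of the algorithm, and run it on $\mathcal C_0$ for at most $Q$ queries.

A query $T$ of this run has a different answer for $\mathcal C_H$ only if $X-T$ has fewer than $a$ elements in each block and contains $H$. For fixed $T$, this has probability at most $\big(\binom{a-1}h/\binom\ell h\big)^t\le p$. If no answer differs, the algorithm behaves as on $\mathcal C_0$. The output of that run is correct for at most one $H$, which has probability at most $p$. Averaging over the random choices gives $(Q+1)p\ge2/3$. ■

**Theorem 9** *The following hold for unit weights and for randomized algorithms with success probability at least $2/3$.*

*(1) Fix $\kappa\ge1$ and $c,\eta>0$. No algorithm enumerates every class of imbalance at most $\kappa$ with $O(n^cm^{\kappa-\eta})$ queries.*

*(2) Fix $0<\varepsilon<1/8$. Finding $\mathcal K\subseteq\mathcal C$ such that every concept $C$ satisfies $|C-B|\le\varepsilon n$ for some $B\in\mathcal K$ needs $\Omega(m^{1/(32\varepsilon)})$ queries on an infinite family of classes with $n=O(\log m)$.*

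Proof: (1) Take $h=1$, an integer $a\ge2$ with $a\eta>\kappa+c$, and $t=\lfloor\kappa(a-1)\rfloor+1\ge a$. The members of $\mathcal C_0$ have equal size. The pair $(|H-A|,|A-H|)$ is $(t,a)$ or $(t-1,a-1)$, and
$$1\le \frac ta\le\frac{t-1}{a-1}\le\kappa.$$
So $\mathcal C_H$ has imbalance at most $\kappa$. As $\ell\to\infty$, we have $n=\Theta(\ell)$ and $m=\Theta(\ell^a)$, while Lemma 8 requires $\Omega(\ell^t)$ queries. The claim follows from $t>\kappa(a-1)>c+a(\kappa-\eta)$.

(2) Take $a=2h$, $\ell=4h$ and $t=\lceil1/(4\varepsilon)\rceil-1$. Then $t\ge2$ and $1/(8\varepsilon)\le t<1/(4\varepsilon)$. The concept $X-H$ has at least $h=n/(4t)>\varepsilon n$ elements outside any other concept, so it must be output. We have $4^h\le m\le t\,16^h$. As $h\to\infty$, Lemma 8 requires $\Omega(2^{ht})=\Omega(m^{t/4})$ queries. ■

**Remark 10** *The weights must be given to the algorithm. For $h=1$ and $a=\ell=2$, Lemma 8 shows that enumerating $t+1$ concepts can need $\Omega(2^t)$ queries. Yet all these concepts are equally heavy if the elements of $H$ have weight 1 and the others have weight $t-1$.*

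## 4 Enumeration Algorithms

### 4.1 Algorithm SeedWalk

The *seed tree* has a node for every sequence that is a subconcept. Its root is the empty sequence, and the parent of a node is obtained by deleting the last element. We give the edge between a node $\sigma$ and its parent the conductance
$$c(\sigma)=P_{\varphi(\sigma)}(\sigma).$$
One call of FindOneConcept determines this number. Algorithm SeedWalk, shown in Figure 1, performs the random walk on this network and reports every concept that it computes. A *step* is one iteration of its outer loop. A step asks at most $n^2$ queries and takes polynomial time and space.

```
SeedWalk(L)
input: L : number of steps
1: σ ← empty sequence; report FindOneConcept(∅)
2: for L steps do
3:   for each x ∈ X − σ with SubCon(σ ∪ {x}) do
4:     report FindOneConcept(σ ∪ {x})
5:   end for
6:   move σ to its parent or to one of its children, with probability
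     proportional to the conductance (stop if σ has no neighbor)
7: end for
```

Figure 1: Algorithm SeedWalk

Walks that grow and shrink a partial solution go back to Sinclair and Jerrum [17], whose conductances come from an approximate counter. Here no counter is available. Instead, we charge each set to the first concept that contains it, as Karp, Luby and Madras [10] do for an explicitly given union of sets. Each concept then contributes at most $n$ to the total conductance, however many subsets it has.

**Lemma 11** *If there is a $\lambda$-escape from $\mathcal K$, then the expected number of steps until SeedWalk$(\infty)$ reports a concept outside $\mathcal K$ is at most $2\lambda n^2|\mathcal K|$.*

Proof: We may assume $\varphi(\emptyset)\in\mathcal K$. Let $G$ be the subtree of nodes $\sigma$ such that $\varphi(\sigma')\in\mathcal K$ for every prefix $\sigma'$ of $\sigma$, including $\sigma$ itself. Let $Z$ be the set of nodes of $G$ that have a child outside $G$.

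A step that starts in $Z$ reports a concept outside $\mathcal K$, so we may assume that the root is not in $Z$. Every node of $G-Z$ has all its neighbors in $G$. Until it reaches $Z$, the algorithm therefore performs the random walk on the network $G$.

The total conductance of $G$ is at most
$$\sum_{B\in\mathcal K}\ \sum_{\sigma\text{ in }B,\ \sigma\ne\emptyset}P_B(\sigma)=\sum_{B\in\mathcal K}|B|\le n|\mathcal K|.$$

Let $\tau$ be the escape. By Property 1, it is a node outside $G$, so the path from the root to $\tau$ meets $Z$. Cut this path at its first node in $Z$. The remaining path lies in $G$ and has at most $n-1$ edges.

Let $f(\sigma)$ be the probability that this path uses the edge from the parent of $\sigma$ to $\sigma$. Then $f$ is a unit flow from the root to $Z$. Property 2 with $B=\varphi(\sigma)$ gives $f(\sigma)\le\lambda c(\sigma)$ on every edge of $G$. Hence
$$\sum_\sigma \frac{f(\sigma)^2}{c(\sigma)}\le\lambda\sum_\sigma f(\sigma)\le\lambda(n-1).$$
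By Proposition 3, the expected number of steps, including the one that starts in $Z$, is at most $2\lambda n(n-1)|\mathcal K|+1\le2\lambda n^2|\mathcal K|$. ■

**Theorem 12** *Let $C$ be a concept of an arbitrary Sperner family concept class. The expected number of steps until SeedWalk$(\infty)$ reports $C$ is at most*
$$2n^2(2m)^{\kappa(C)}.$$
*In particular, each heaviest concept is reported after $O(n^4m)$ queries in expectation. With unit weights, the expected number of steps is also at most $2n^2m\binom{k+\Delta}{k}$, where $k$ and $\Delta$ are as in Lemma 7.*

Proof: If $m=1$, then $C$ is reported in line 1. Otherwise, apply Lemma 11 to $\mathcal K=\mathcal C-\{C\}$ with the escapes of Lemmas 6 and 7. A heaviest concept has imbalance 1 by Proposition 4. ■

The walk is not given $m$, $\kappa(C)$, $k$ or $\Delta$. For comparison, EnumSpernerFamily is guaranteed to find $C$ once it has examined the subsets of $X$ of size at most $k$ [16, Theorem 11]. Apart from a factor $O(n^4m)$, the last bound of Theorem 12 replaces $\binom nk$ by $\binom{k+\Delta}k$. It is polynomial when either $k$ or $\Delta$ is bounded.

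**Remark 13** *The factor $m$ is necessary. Let $n=2s-1$ with $s\ge2$, and let $\mathcal C$ consist of an unknown $s$-element set $C$ and all $(s-1)$-element sets not inside $C$. Every set of size less than $s$ is a subconcept, and $C$ is the only other one. So finding $C$ needs $\Omega\big(\binom ns\big)=\Omega(m)$ queries.*

**Remark 14** *Repeating FindOneConcept$(\emptyset)$ with a random scanning order is not enough. Let $C$ be the union of disjoint pairs $A_1,\dots,A_t$, and add the concepts $(C-A_i)\cup\{y_i\}$ with distinct new elements $y_i$. The unique largest concept $C$ is returned only if no $y_i$ comes before both elements of $A_i$. This has probability $(2/3)^t$, although $m=t+1$.*

### 4.2 Algorithm EnumHeavy

The bound in Lemma 11 involves only the number of known concepts. It therefore gives a stopping rule, which is used in Figure 2. We call one iteration of the loop a *phase*.

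```
EnumHeavy(κ, δ)
input: κ ≥ 1, error probability 0 < δ < 1
output: K : subfamily of the target class
1: K ← {FindOneConcept(∅)}; M ← 1; ρ ← n + 1 + ⌈log₂(1/δ)⌉
2: repeat
3:   run SeedWalk(⌈4n²(2M)^κ⌉) independently ρ times
4:   add all reported concepts to K
5:   M ← |K|
6: until line 4 added no new concept
7: output K
```

Figure 2: Algorithm EnumHeavy

**Theorem 15** *For every Sperner family concept class, EnumHeavy$(\kappa,\delta)$ asks $O(\rho n^4m(2m)^\kappa)$ queries, where $\rho=O(n+\log(1/\delta))$, and spends polynomial time per query. With probability at least $1-\delta/2$, every concept outside its output $\mathcal K$ is $\kappa$-dominated by a member of $\mathcal K$.*

Proof: Every phase except the last adds a concept. So there are at most $m$ phases, and $M\le m$ throughout. This gives the bound on the cost.

Consider a phase at whose start some concept outside $\mathcal K$ is $\kappa$-dominated by no member of $\mathcal K$. Since $|\mathcal K|\le M$, Lemmas 6 and 11 show that a walk reports a new concept after at most $2n^2(2M)^\kappa$ steps in expectation. By Markov's inequality, each run in line 3 reports one with probability at least $1/2$. Thus, conditioned on the past, this phase is the last with probability at most $2^{-\rho}$. Summing over at most $m\le2^n$ phases bounds the error by $\delta/2$. ■

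**Corollary 16** *For every Sperner family concept class, each of the following can be done with probability at least $1-\delta$, without knowledge of $m$.*

*(1) All heaviest concepts can be found in time polynomial in $n$, $m$ and $\log(1/\delta)$.*

*(2) For fixed $0<\varepsilon\le1$, one can find with $O(\rho n^4m^{1+1/\varepsilon})$ queries a family $\mathcal K\subseteq\mathcal C$ such that every concept $C$ satisfies $w(C-B)\le\varepsilon\,w(B-C)$ for some $B\in\mathcal K$. With unit weights, this implies $|C-B|\le\varepsilon n$.*

Proof: For (1), take $\kappa=1$ and output the heaviest members of $\mathcal K$. This is correct because no concept 1-dominates a heaviest concept. For (2), take $\kappa=1/\varepsilon$, and use $B=C$ when $C\in\mathcal K$. ■

When the whole class has small imbalance, a factor $m$ can be saved. The resulting exponent matches Theorem 9 (1).

**Theorem 17** *Replace line 5 of EnumHeavy by $M\leftarrow\max\{|\mathcal K|,2M\}$. If $\mathcal C$ has imbalance at most $\kappa$, then with probability at least $1-\delta$ the algorithm outputs $\mathcal C$ after $O(\rho n^4(8m)^\kappa)$ queries.*

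Proof: We still have $|\mathcal K|\le M$ at the start of each phase, and there are still at most $m$ phases. So the error bound of Theorem 15 remains valid. Since no concept is $\kappa$-dominated, the output is $\mathcal C$ with probability at least $1-\delta/2$.

Consider the first phase with $M\ge m$, if there is one. It has $M\le2m$. By Theorem 12 and Markov's inequality, it reports every concept except with probability at most $m2^{-\rho}\le\delta/2$. In that case at most one more phase follows, and it has $M\le4m$. Since $M$ at least doubles between phases, the total cost is within a constant factor of the bound for the last phase. ■

### 4.3 Algorithm EnumUniform

In this subsection, all concepts have size $s=n-r$, where $r\ge1$. We list them as $C_1,\dots,C_m$ in the order defined in Section 2. Algorithm EnumUniform, shown in Figure 3, follows the priority queue scheme that Johnson, Yannakakis and Papadimitriou [9] used for graphs. Their rule for producing later solutions from earlier ones is replaced by a random seed, made of part of a known concept and one element outside it.

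```
EnumUniform(δ)
1: D ← {FindOneConcept(∅)}          (concepts found)
2: K ← ∅                            (concepts output)
3: R ← ⌈2 ln(2ⁿ/δ)⌉
4: while D ≠ K do
5:   B ← first concept in D − K; output B; K ← K ∪ {B}
6:   for each x ∈ X − B, run Trial(B, x) independently R times
7: end while

Trial(B, x)
1: order B uniformly at random as y_1, ..., y_s
2: mark each i ∈ {0, ..., s−1} independently with probability 1/(s−i)
3: for each marked i in increasing order do
4:   F ← {y_1, ..., y_i}
5:   if not SubCon(F ∪ {x}) then return
6:   D ← D ∪ {FindOneConcept(F ∪ {x})}
7: end for
```

Figure 3: Algorithm EnumUniform

The *proposals* of a trial are the sets $\{y_1,\dots,y_i\}$ with $i$ marked. A proposal $F$ of Trial$(B,x)$ *reaches* a concept $C$ if $\varphi(F)=B$ and $\varphi(F\cup\{x\})=C$. In that case $B$ precedes $C$, by Proposition 2 and because $x\notin B$. A *sweep* consists of one independent trial for every pair $(B,x)$ with $B\in\mathcal C$ and $x\notin B$. The next lemma counts along random chains, as in Lubell's proof of Sperner's theorem [14].

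**Lemma 18** *Let $C\ne C_1$ be a concept. The expected number of proposals in a sweep that reach $C$ is exactly 1. The probability that there is none is at most $e^{-1/2}$.*

Proof: Call $(F,x)$ an *entry* if $\varphi(F)\ne C$ and $\varphi(F\cup\{x\})=C$. For an entry, Proposition 2 gives $x\notin\varphi(F)$.

We have $\varphi(\emptyset)\ne C$ and $\varphi(C)=C$. Moreover, if $\varphi(F)=C$ and $F\subseteq F'\subseteq C$, then $\varphi(F')=C$. Hence every ordering of $C$ has exactly one prefix $F$ that forms an entry with the next element $x$. A uniformly random ordering passes through a given entry $(F,x)$ with probability
$$p(F)=\frac{1}{\binom{s}{|F|}\,(s-|F|)}.$$
So the numbers $p(F)$ sum to 1 over all entries. Since $\varphi(F)$ also has size $s$, Trial$(\varphi(F),x)$ proposes $F$ with the same probability $p(F)$. This proves the first claim.

Fix a trial $(B,x)$ with $B\ne C$, and let $N$ count its proposals that reach $C$. Choose $y\in B-C$. Condition on $y_1,\dots,y_i$ and on the marks up to $i$, and suppose that the first proposal reaching $C$ has size $i$. Then $y\notin\{y_1,\dots,y_i\}$. A later proposal of size $j$ can reach $C$ only if $j$ is marked and $y\notin\{y_1,\dots,y_j\}$. This has conditional probability
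$$\frac1{s-j}\cdot\frac{s-j}{s-i}=\frac1{s-i}.$$
There are fewer than $s-i$ values of $j$, so $\mathrm E[N]\le2\Pr[N\ge1]$.

By the first claim, the probabilities $\Pr[N\ge1]$ therefore sum to at least $1/2$ over the trials of a sweep. The second claim follows by independence. ■

**Theorem 19** *For every uniform class, EnumUniform$(\delta)$ outputs $C_1,\dots,C_m$ in this order with probability at least $1-\delta$. Its delay is polynomial in $n$ and $\log(1/\delta)$.*

Proof: Draw the random choices of $R$ sweeps in advance. By Lemma 18, every concept other than $C_1$ is reached by some proposal, except with probability at most $me^{-R/2}\le\delta$. Assume that this holds.

The first output is $C_1$. Suppose that $C_1,\dots,C_i$ have been output, where $i<m$, and that their trials have been run. A proposal $F$ that reaches $C_{i+1}$ belongs to one of these trials. The earlier proposals of that trial are subsets of $F$, so the trial does not return before processing $F$. Thus $C_{i+1}\in\mathcal D$, and it is the next output.

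Between two outputs there are at most $nR$ trials, each with $O(n^2)$ queries. If $\mathcal D$ and $\mathcal D-\mathcal K$ are stored in binary tries, each operation on them takes time polynomial in $n$. ■

**Theorem 20** *There is an algorithm that, for every uniform class with concepts of size $n-r$, $r\ge1$, has probability at least $2/3$ of outputting $\mathcal C$ after $O(mr\log(mn))$ queries. It runs in time polynomial in $n$ and $m$, and it is not given $m$.*

Proof: We modify EnumUniform in three ways.

(a) Let $R_i=\lceil2\ln(10i^2)\rceil$. After the $i$-th output, run trials until every pair $(B,x)$ with $B\in\mathcal K$ and $x\notin B$ has had $R_i$ trials in total.

(b) In Trial$(B,x)$, skip a proposal, without a query, if it lies in a concept output before $B$.

(c) To compute $\varphi(T)$, take the first concept $D\in\mathcal D$ that contains $T$, if there is one. For each of the $r$ elements $y\notin D$, query
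$$T\cup\{z\in D:z<y\}\cup\{y\}.$$
Some answer is positive exactly when a concept containing $T$ precedes $D$. If all answers are negative, return $D$.

In the remaining cases of (c), the concept $\varphi(T)$ is not yet in $\mathcal D$. We then simulate FindOneConcept, locating each of its $r$ rejected elements by binary search. This takes at most $(r+1)\lceil\log_2(n+1)\rceil$ queries and happens at most $m$ times in the whole run.

Draw $R_m$ sweeps in advance. By Lemma 18, the probability that some $C_{i+1}$ is not reached in the first $R_i$ sweeps is at most $\sum_i1/(10i^2)<1/6$. By the same lemma and Markov's inequality, the probability that more than $6mR_m$ proposals reach a concept is at most $1/6$. Assume that neither event occurs.

Rule (b) does not skip a proposal $F$ with $\varphi(F)=B$ as long as the outputs are in order. So the induction in Theorem 19 applies, and the output is $C_1,\dots,C_m$. Consequently, every proposal that is not skipped satisfies $\varphi(F)=B$, and it reaches a concept whenever its query in line 5 of Trial is answered positively.

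There are therefore at most $6mR_m$ positive answers in line 5, each followed by at most $r$ queries for the test in (c). Each of the $mrR_m$ trials receives at most one negative answer in line 5. The total number of queries is $O(mrR_m+mr\log n)=O(mr\log(mn))$. ■

**Remark 21** *There are $\binom{N}{m}$ classes with $m$ concepts of size $n-r$, where $N=\binom nr$. Each query has two possible answers, so for $r\le n/2$ and $m\le\sqrt N$ any algorithm with success probability $2/3$ needs $\Omega(mr\log(n/r))$ queries. Theorem 20 is thus optimal up to a constant factor if, in addition, $r\le n^{0.99}$ and $m\le n^{O(1)}$.*

### 4.4 Relation to Known Algorithms and Hardness Results

The results above apply whenever subconcept queries can be answered efficiently.

**Corollary 22** *Each of the following can be done with probability at least $2/3$.*

*(1) All minimum-weight transversals of a hypergraph $\mathcal H$ with non-empty edges and positive integer vertex weights can be found in time polynomial in the input size and $|\mathrm{Tr}(\mathcal H)|$.*

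*(2) All largest frequent itemsets of a database can be found in time polynomial in the input size and the number of maximal frequent itemsets.*

*(3) If all minimal transversals of a hypergraph have the same size, they can be listed with polynomial delay.*

*(4) If all facets of a rational polytope have the same number of vertices, they can be listed with polynomial delay from the list of vertices.*

*(5) An $r$-uniform hypergraph with $n$ vertices and $m\ge1$ edges can be learned with $O(mr\log(mn))$ queries that ask whether a vertex set contains an edge.*

Proof: For (1) and (3), the concepts are the complements of the minimal transversals, and $T$ is a subconcept exactly when it contains no edge. For (2), the subconcepts are the frequent itemsets.

For (4), the concepts are the vertex sets of the facets. A set $T$ is a subconcept exactly when some affine function vanishes on $T$, is non-negative on all vertices, and sums to 1 over them. This is decided by linear programming.

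For (5), the concepts are the complements of the edges, and $T$ is a subconcept exactly when $X-T$ contains an edge.

Now apply Corollary 16 to (1) and (2), Theorem 19 to (3) and (4), and Theorem 20 to (5). ■

The natural way to prove (1) or (2) would be to list all solutions and compare them, but known hardness results stand in the way. Lawler, Lenstra and Rinnooy Kan [12] showed that general independence systems with a polynomial-time test have no output-polynomial enumeration algorithm unless P = NP. Boros, Gurvich, Khachiyan and Makino [5] proved the same for maximal frequent itemsets. Kobayashi, Kurita and Wasa [11] excluded such an algorithm for minimal transversals under the Exponential Time Hypothesis. In the query model, Corollary 16 and Remark 10 separate optimization from enumeration unconditionally.

Faster dualization does not remove the cost of $\mathrm{Tr}(\overline{\mathcal C})$. Both the quasi-polynomial algorithm of Fredman and Khachiyan [6] and Mary's polynomial algorithm for bounded VC dimension [15] are measured against the combined size of a hypergraph and its transversal hypergraph. With either as its subroutine, ALL_MSS still asks at least $2^{n/2}$ queries on Example 5. In return it certifies its output without any assumption on the class, which our algorithms do not.

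Part (5) removes the factor $2^{4r}$ from the bound of Angluin and Chen [3]. Their algorithm also uses few rounds of queries, and we make no such claim for ours. Balkanski, Hanguir and Wang [4] obtained polynomial bounds for unbounded edge size for matchings and for nearly uniform hypergraphs of bounded degree. Part (5) needs no bound on the degree.

Equal size is also known to help random walks in other settings. Ge, Lee and Risteski [7] sample from mixtures of Gaussians of equal variance by simulated tempering. Alman, Nadimpalli, Patel and Servedio [1] learn DNF formulas with terms of equal size in quasi-polynomial time, using random examples in addition to queries.

We do not know whether Corollary 16 (1) or Theorem 19 can be achieved by a deterministic algorithm with polynomial running time or delay, respectively.
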